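# Nearest Neighbors under Random Perturbation: Sharp Regret Expansion and a Second Phase Transition

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the $k$ Nearest Neighbors ($k$-NN) classifier when each testing point is moved a distance $\omega$ in a random direction. The regret expansion of Xing, Song and Cheng has a remainder containing $\omega^3$, which hides the statistical error once $\omega^3\gg n^{-4/(d+4)}$. We remove this remainder, lower the required smoothness, and allow noise of any small level $\sigma$ in the training data. Two new terms appear. One is an interaction in which the smoothing bias offsets the corruption. The other arises where the decision boundary meets the edge of the support, and it corrects the earlier expansion. These terms produce a second phase transition, at $\omega\asymp n^{-1/(d+4)}$ or $n^{-1/(d+3)}$ according to the geometry. Noise injection is neutral below this scale and strictly harmful at small multiples of it. Above the scale, apart from one explicit family of distributions, it lowers the avoidable regret by an unbounded factor.

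## 1 Introduction

Classifiers are often trained on carefully collected data and then applied to noisier inputs. Part of the resulting loss is unavoidable, since the noise destroys information. The rest depends on the learning algorithm. Only this second part can tell us how to tune an algorithm, or whether noise should be added during training.

For $k$-NN with clean data, regret expansions with explicit constants were obtained by Hall et al. (2008), Samworth (2012) and Cannings et al. (2020). Worst-case perturbations are studied by Wang et al. (2018) for $k$-NN and by Zhang et al. (2026) in a minimax framework. For random perturbations, Xing et al. (2021), hereafter XSC, expand the regret into bias, variance and corruption terms. Their remainder is
$$O\big(k^{-3/2}\log^3k+(k/n)^{6/d}+\omega^3\big).$$
They find no first-order gain from noise injection when $\omega^3$ is polynomially smaller than $n^{-4/(d+4)}$, and they ask when injection can be beneficial.

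Our main result, Theorem 1, separates the unavoidable loss exactly and expands what is left. It improves Theorem 1 of XSC in three ways. First, for a smooth decision boundary inside the support, the remainder becomes
$$O(k^{-2}+h^2/k+h^6),\qquad h=(k/n)^{1/d}+\sigma+\omega .$$
This exposes a negative interaction between bias and corruption. Second, an expansion with all the same terms holds when the regression function has two derivatives instead of four, with no relation imposed among $1/k$, $k/n$, $\sigma$ and $\omega$. Third, when the decision boundary meets the edge of the support obliquely, we find an explicit term of order $h^3$. The assumptions of XSC allow this geometry, and their expansion fails there without the new term.

The expansion also answers their question on noise injection. We compute the limiting ratio of the avoidable regrets with and without injection, and show that either method can win (Theorem 3). As a further application, we quantify the gain from injecting slightly less noise than the testing data carry (Theorem 4).

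Several ingredients come from earlier work. Integration over a tube around the decision boundary follows Samworth (2012), and conditioning on the $(k+1)$-th neighbor follows Chaudhuri and Dasgupta (2014). The second-order shift of the perturbed regression function appears in the proofs of XSC. Boundary bias is classical in kernel regression (Gasser and Müller, 1979) and is known for $k$-NN density estimates (Sricharan et al., 2010). Estimation from clean data for a noisier population is treated by Carroll et al. (2009) and Long et al. (2016). We know of no earlier $k$-NN regret expansion containing either new term.

## 2 Effect of Random Perturbation beyond the Leading Order

### 2.1 Model Setup

Let $(X,Y)\in\mathbb R^d\times\{0,1\}$, where $X$ has density $f$ with support $\mathcal X$. Put
$$\eta(x)=P(Y=1\mid X=x),\qquad m=\eta-\tfrac12,\qquad \Psi=2fm,\qquad g=1\{m>0\}.$$
Let $U$ be uniform on the unit sphere. The observed testing point is $\widetilde X=X+\omega U$.

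The training sample is $(X_i+\sigma U_i,Y_i)_{i\le n}$, where the $(X_i,Y_i)$ are independent copies of $(X,Y)$. The noise vectors are independent of each other and of the data. The classifier $\widehat g$ predicts 1 when more than half of the $k$ nearest training points have label 1. Thus $\sigma=0$ is ordinary $k$-NN, and $\sigma=\omega$ is noise-injected $k$-NN.

Write $F_\omega(z)=\mathbb EF(z+\omega U)$ for any function $F$. The Bayes classifier for $(\widetilde X,Y)$ is $\widetilde g=1\{\Psi_\omega>0\}$. Hence
$$\mathrm{Regret}(k,n,\sigma,\omega):=P(Y\ne\widehat g(\widetilde X))-P(Y\ne g(X))=\mathcal C(\omega)+\mathcal E(k,n,\sigma,\omega),$$
where
$$\mathcal C(\omega)=\tfrac12\big(\|\Psi\|_1-\|\Psi_\omega\|_1\big),\qquad \mathcal E=P(Y\ne\widehat g(\widetilde X))-P(Y\ne\widetilde g(\widetilde X)).$$
Every classifier pays $\mathcal C(\omega)$. We call $\mathcal E$ the *avoidable regret*.

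Let $\mathcal S=\{x\in\mathcal X:\eta(x)=1/2\}$ and $\partial\mathcal S=\mathcal S\cap\partial\mathcal X$. Let $N$ be the inward unit normal of $\partial\mathcal X$, and let $\nabla_T\eta=\nabla\eta-(\nabla\eta\cdot N)N$. We assume the following.

- **A.1** $\mathcal X$ is a compact $d$-dimensional $C^2$ manifold with boundary. On $\mathcal X$, $f$ is the restriction of a positive $C^1$ function.
- **A.2** $\mathcal S\neq\emptyset$, and $\eta$ extends to a continuous function on $\mathbb R^d$ that is $C^2$ near $\mathcal S$.
- **A.3** $\nabla\eta\ne0$ on $\mathcal S$, and $\nabla_T\eta\ne0$ on $\partial\mathcal S$.

These are the assumptions of XSC, with the regularity of $f$ and $\partial \mathcal X$ made precise and with two fewer derivatives of $\eta$. For the sharpest remainder we also use:

- **A.4** $\partial\mathcal S=\emptyset$, and $f$ and $\eta$ are $C^4$ near $\mathcal S$.

Integrals over $\mathcal S$ and $\partial\mathcal S$ are with respect to $\mathrm{Vol}^{d-1}$ and $\mathrm{Vol}^{d-2}$. When $d=1$, A.3 forces $\partial \mathcal S=\emptyset$. Constants depend only on the distribution of $(X,Y)$.

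### 2.2 Asymptotic Regret and a Second Phase Transition

Let $a_d$ be the volume of the unit ball, and set
$$r=(k/n)^{1/d},\qquad h=r+\sigma+\omega,\qquad \tau=\frac d{d+2}(a_df)^{-2/d},\qquad t=\tau r^2 .$$
At an interior point $x$, $t(x)$ is the leading term of the mean squared distance to the $k$ nearest neighbors. Further, let
$$b=\frac{\nabla\eta\cdot\nabla f+f\Delta\eta/2}{df},\qquad \pi_0=\frac f{\|\nabla\eta\|},\qquad B_1=\frac14\int_{\mathcal S}\pi_0,\qquad M_j=\int_{\mathcal S}\pi_0b^2\tau^j .$$

The edge term is defined through a half-space. Let $V$ be uniform on the unit ball and independent of $U$; below, the subscript 1 on $U,V,\xi$ denotes the first coordinate. For $\varrho>0$ and $s\in\mathbb R$, let $R$ be the unique radius for which $\xi=RV+\sigma U$ satisfies $R^dP(s+\xi_1>0)=\varrho^d$. Put
$$G_{\varrho,\sigma}(s)=\mathbb E(\xi_1\mid s+\xi_1>0),\qquad G_{0,\omega}(s)=\mathbb E(\omega U_1\mid s+\omega U_1>0),$$
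$$H(\varrho,\sigma,\omega)=\int_{-\omega}^\infty P(s+\omega U_1>0)\,\{G_{\varrho,\sigma}(s)-G_{0,\omega}(s)\}^2\,ds .$$
The function $H$ depends only on $d$ and is homogeneous of degree 3. On $\partial\mathcal S$ let
$$\kappa=f\,(\nabla\eta\cdot N)^2/\|\nabla_T\eta\| .$$
Set $p=3$ if $\kappa\not\equiv0$. Otherwise, that is, if $\mathcal S$ avoids $\partial\mathcal X$ or meets it only at right angles, set $p=4$.

**Theorem 1.** *Assume A.1–A.3, and define* $\mathrm{Rem}$ *by*
$$\mathrm{Regret}=\mathcal C(\omega)+\underbrace{\frac{B_1}k}_{\rm Variance}+\underbrace{\int_{\mathcal S}\pi_0b^2\,(t+\sigma^2-\omega^2)^2}_{{\rm Bias}(r,\sigma,\omega)}+\underbrace{\int_{\partial\mathcal S}\kappa\,H\Big(\frac r{(a_df)^{1/d}},\sigma,\omega\Big)}_{{\rm Edge}(r,\sigma,\omega)}+\mathrm{Rem}.\tag{1}$$

*(i) As $1/k+h\to0$, in any manner,* $\mathrm{Rem}=o(1/k+h^p)$.

*(ii) Assume also A.4. Put $\ell=r^2+|\sigma^2-\omega^2|$ and $L=B_1/k+\mathrm{Bias}$. There are $C,h_0>0$ such that, whenever $k\ge1$ and $h\le h_0$,*
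$$|\mathrm{Rem}|\le C\big(k^{-2}+h^2L+h^2\ell\sqrt L+h^4\ell^2\big).\tag{2}$$
*In particular,*
$$\mathrm{Rem}=O(k^{-2}+h^2/k+h^2\ell^2)=O(k^{-2}+h^2/k+h^6).\tag{3}$$

*(iii) Let $B_2=\frac1{2d}\int_{\mathcal S}\|\nabla\Psi\|$ and $c_d=\int_{-1}^1P(s+U_1>0)G_{0,1}(s)^2ds$. Then*
$$\mathcal C(\omega)=B_2\omega^2-c_d\,\omega^3\int_{\partial\mathcal S}\kappa+o(\omega^3).$$
*Under A.4, $\mathcal C(\omega)=B_2\omega^2+(B_3-M_0)\omega^4+o(\omega^4)$, where*
$$B_3=\frac1{8d(d+2)}\int_{\mathcal S}\frac{\nabla\eta\cdot\nabla\Delta\Psi}{\|\nabla\eta\|}.$$

All proofs are in the appendix.

**Interaction between Bias and Corruption.** For $\sigma=0$ and under A.4, the theorem reads
$$\mathrm{Regret}=\frac{B_1}k+M_2r^4+B_2\omega^2-2M_1r^2\omega^2+(B_3+o(1))\,\omega^4+O(k^{-2}+h^2/k+h^6),$$
where the $o(1)$ does not depend on $k$ or $n$. The first three terms are those of XSC. The fourth is negative whenever there is any bias. The reason is that testing noise moves the optimal decision boundary in the same direction as local averaging does.

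**Effect of the Edge of the Support.** Let $X$ be uniform on the unit ball, with $d\ge2$, $\eta(x)=3/8+x_1/4$ and $\sigma=\omega=0$. This model satisfies the assumptions of XSC, and it has $b=0$ and $\kappa>0$. At $k\asymp n^{4/(d+4)}$ their expansion gives a regret of order $n^{-4/(d+4)}$. By (1) and Lemma A.1 below, the true order is $n^{-3/(d+4)}$. This does not affect Samworth (2012), where the density is smooth across the edge of the region of integration.

**Optimal Choice of $k$.** From now on assume $M_0>0$ if $p=4$. Let $A=\mathrm{Edge}$ if $p=3$ and $A=\mathrm{Bias}$ if $p=4$, and define
$$\varepsilon_n=n^{-1/(d+p)},\qquad \mathcal F(\sigma,\omega)=\min_{u>0}\{B_1u^{-d}+A(u,\sigma,\omega)\}.$$
For a sufficiently small constant $c_0>0$, put
$$\mathcal E^*(n,\sigma,\omega)=\min_{1\le k\le c_0n}\mathcal E(k,n,\sigma,\omega).$$
When $p=4$, let $\gamma=1-M_1^2/(M_0M_2)\in[0,1)$. By the Cauchy–Schwarz inequality, $\gamma=0$ exactly when $f$ is constant on $\{x\in\mathcal S:b(x)\ne0\}$.

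**Theorem 2.** *Under A.1–A.3, as $n\to\infty$ and $\sigma,\omega\to0$,*
$$\mathcal E^*(n,\sigma,\omega)=\varepsilon_n^p\,\mathcal F(\sigma/\varepsilon_n,\omega/\varepsilon_n)+o\big((\varepsilon_n+\sigma+\omega)^p\big).\tag{4}$$
*In particular, $\mathcal E^*(n,0,\omega)\asymp\varepsilon_n^p+\omega^p$. If $p=4$ and $\omega/\varepsilon_n\to\infty$, then $\mathcal E^*(n,0,\omega)=(\gamma M_0+o(1))\omega^4$, and every minimizing $k$ satisfies*
$$k\sim(M_1/M_2)^{d/2}\,n\omega^d .$$

**Two Phase Transitions.** At $\omega\asymp\varepsilon_n^{p/2}$ the unavoidable loss starts to dominate the regret. For $p=4$ this is the transition found by XSC. The avoidable regret is unaffected until the much larger level $\omega\asymp\varepsilon_n$. Beyond that level, for $p=4$, Theorem 2 determines the optimal $k$, whereas XSC give the range $\omega^{-2}\ll k\ll n\omega^{d/2}$.

### 2.3 Comparison with Noise-Injected $k$-NN

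Following XSC, we compare the two training schemes through the ratio
$$\mathcal R_n=\mathcal E^*(n,0,\omega)/\mathcal E^*(n,\omega,\omega).$$
Injection helps when $\mathcal R_n>1$.

**Theorem 3.** *Assume A.1–A.3. Let $n\to\infty$, $\omega\to0$ and $\omega/\varepsilon_n\to\lambda\in[0,\infty]$.*

*(a) If $\lambda<\infty$, then $\mathcal R_n\to\mathcal R(\lambda):=\mathcal F(0,\lambda)/\mathcal F(\lambda,\lambda)$. We have $\mathcal R(0)=1$, and $\mathcal R(\lambda)<1$ for all small $\lambda>0$.*

*(b) If $\lambda=\infty$, then $\mathcal R_n\to\infty$, except possibly when $p=4$ and $\gamma=0$.*

*(c) If $p=4$ and $\gamma>0$, there is $\lambda^*\in(0,\infty)$ such that $\mathcal R<1$ on $(0,\lambda^*)$ and $\mathcal R>1$ on $(\lambda^*,\infty)$.*

*(d) If $p=4$ and $\gamma=0$, then $\mathcal R<1$ on $(0,\infty)$. If moreover A.4 holds and $\lambda=\infty$, then*
$$\mathcal E^*(n,0,\omega)=O\big((n\omega^d)^{-1}+\omega^8\big),$$
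*and $\mathcal R_n\to0$ provided $\omega=o(\varepsilon_n^{1/2})$.*

Part (a) extends the neutral range in Theorem 3 of XSC from $\omega\ll n^{-4/(3d+12)}$ to $\omega=o(\varepsilon_n)$, and shows that neutrality ends there. Just beyond this range injection is strictly harmful. XSC observed an effect in this direction in simulations, with a design outside A.1.

In case (d), take $\omega\asymp n^{-1/(d+8)}$. Ordinary $k$-NN then approaches the perturbed Bayes risk at the rate $O(n^{-8/(d+8)})$. This is faster than it approaches the Bayes risk on clean data.

## 3 Application to Tuning the Injected Noise

In the bias term of (1), the quantities $t$ and $\sigma^2$ add. Choosing $\sigma=\omega$ therefore oversmooths, because the neighbors already supply part of the required smoothing. The next result gives the exact gain from correcting this.

**Theorem 4.** *Assume A.1–A.4 and $M_0>0$. If $\omega\to0$ and $\omega/\varepsilon_n\to\infty$, then $\mathcal E^*(n,\omega,\omega)\sim\mathcal F(0,0)\,n^{-4/(d+4)}$, and*
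$$\frac{\inf_{0\le\sigma\le\omega}\mathcal E^*(n,\sigma,\omega)}{\mathcal E^*(n,\omega,\omega)}\longrightarrow\gamma^{d/(d+4)}<1 .$$
*The limit is attained with $\sigma^2=\omega^2-(M_1/M_0)(k/n)^{2/d}$ and a suitable $k$.*

## 4 Conclusion and Discussion

We expanded the regret of $k$-NN under random perturbation finely enough to compare training schemes after the unavoidable loss has become dominant. Smoothing, training noise and testing noise interact through one square in the interior, and through one universal function at the edge of the support. This determines when noise injection is neutral, harmful or helpful.

Our results do not cover supports with corners, or $k$ and $\omega$ beyond small constant multiples of $n$ and $1$. For $\gamma=0$ they leave the comparison open when $\omega\gtrsim\varepsilon_n^{1/2}$. It would also be useful to know the minimax rate of the avoidable regret over all classifiers.

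# Appendix

## A Two Lemmas on the Edge of the Support

In this section $d\ge2$. The radius $R$ in the definition of $G_{\varrho,\sigma}$ is well defined, because
$$a_dR^dP(s+\xi_1>0)=\int_{\|x\|\le R}P(s+x_1+\sigma U_1>0)\,dx .$$
The right side is continuous in $(R,s,\sigma)$, strictly increasing in $R$ once it is positive, and unbounded.

**Lemma A.1.**

*(a) Let $0<\varrho\le\varrho'$, $s\ge-\omega$ and $\bar h=\varrho'+\sigma+\omega$. Then $|G_{\varrho,\sigma}(s)|\le2\bar h$, and $G_{\varrho,\sigma}(s)=0$ for $s\ge\varrho+\sigma$. Moreover,*
$$|G_{\varrho',\sigma}(s)-G_{\varrho,\sigma}(s)|\le4\bar h\{1-(\varrho/\varrho')^d\},$$
$$|H(\varrho',\sigma,\omega)-H(\varrho,\sigma,\omega)|\le C\bar h^3\{1-(\varrho/\varrho')^d\}.$$

*(b) $H$ is continuous and positive on $\{\varrho>0,\ \sigma\ge0,\ \omega\ge0\}$.*

*(c) $\inf_{\varrho>0}H(\varrho,0,1)>0$, and $H(\varrho,1,1)\to0$ as $\varrho\to0$.*

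*(d) $H(1,\omega,\omega)>H(1,0,\omega)$ for all small $\omega>0$.*

*Proof.* (a) $G_{\varrho,\sigma}(s)$ is the mean of $x_1$ under the normalization of the measure
$$P(\|x-\sigma U\|\le R)\,1\{s+x_1>0\}\,dx .$$
This measure has mass $a_d\varrho^d$ and increases with $\varrho$. At radius $(-s)_++\sigma+2\varrho$ its density would equal 1 on a half-ball of radius $2\varrho$. Hence $R\le(-s)_++\sigma+2\varrho$, and the measure is supported in $\|x\|\le2\bar h$. Both bounds on $G$ follow.

If $s\ge\varrho+\sigma$, then $R=\varrho$ and the conditioning is void, so $G_{\varrho,\sigma}(s)=0$. Integrating over $-\omega<s<\bar h$ gives the bound on $H$.

(b) The radius $R$, and hence $G_{\varrho,\sigma}(s)$, is continuous in $(\varrho,\sigma,s)$. Dominated convergence gives the continuity of $H$. As $s\downarrow-\omega$, we have $0<s+G_{0,\omega}(s)\le s+\omega\to0$, while $s+G_{\varrho,\sigma}(s)$ has a positive limit. So the integrand of $H$ is positive on an interval.

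(c) For $\varrho\le1/2$, part (a) gives
$$H(\varrho,0,1)\ge\int_{1/2}^1P(s+U_1>0)G_{0,1}(s)^2ds>0 .$$
As $\varrho\to\infty$, $H(\varrho,0,1)\sim\varrho^3H(1,0,0)$. With (b), this proves the first claim. For $\sigma=1$ and fixed $s>-1$, we have $R\to0$ as $\varrho\to0$. Thus $G_{\varrho,1}(s)\to G_{0,1}(s)$, and dominated convergence proves the second claim.

(d) Put $\Phi_0(s,R)=R^dP(s+RV_1>0)$ and $\Phi_1(s,R)=R^d\,\mathbb E(s+RV_1)_+$. Both increase with $R$. The radius $R_\sigma$ for $\varrho=1$ satisfies
$$\mathbb E\Phi_0(s+\sigma U_1,R_\sigma)=1,\qquad s+G_{1,\sigma}(s)=\mathbb E\Phi_1(s+\sigma U_1,R_\sigma).$$
The density of $V_1$ is symmetric and unimodal. So for $s\ge0$ and every $a$,
$$\Phi_0(s+a,R)+\Phi_0(s-a,R)\le2\Phi_0(s,R),$$
which gives $R_\sigma\ge R_0$. Since $\Phi_1$ is convex in $s$, it follows that $G_{1,\sigma}\ge G_{1,0}\ge0$ on $[0,\infty)$.

For $|s|\le1/2$ and $\sigma\le1/4$, we have $1\le R_\sigma\le3$. On $[-3/4,3/4]\times[1,3]$ both $\Phi_j$ are smooth, and $\partial_R\Phi_0$ and $\partial_s^2\Phi_1$ are bounded below by positive constants. As $\mathbb EU_1=0$, Taylor expansion gives $R_\sigma-R_0=O(\sigma^2)$ and $G_{1,\sigma}-G_{1,0}=O(\sigma^2)$ on $[-1/2,1/2]$. It also gives $G_{1,\sigma}-G_{1,0}\ge c\sigma^2$ on $[0,1/2]$, where $G_{1,0}\ge c$.

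Now consider $H(1,\omega,\omega)-H(1,0,\omega)$. The range $s\ge\omega$ contributes $\int_\omega^\infty(G_{1,\omega}^2-G_{1,0}^2)\ge c'\omega^2$. The range $|s|<\omega$ contributes $O(\omega^3)$. ∎

Let $s(z)$ be the signed distance to $\partial\mathcal X$, positive inside $\mathcal X$. It is $C^2$ near $\partial\mathcal X$, where we extend $N$ as $\nabla s$. The next lemma replaces $\mathcal X$ by a half-space with a small *relative* error. This is needed because the perturbed densities vanish at the edges of their supports.

**Lemma A.2.** *Let $\xi$ be rotation invariant with $0<\|\xi\|\le a_0$, and let $|s(z)|\le a_0$, where $a_0$ is small. Write $s=s(z)$ and $\xi_1=\xi\cdot N(z)$. Then*
$$P\big(\{z+\xi\in\mathcal X\}\,\triangle\,\{s+\xi_1>0\}\big)\le Ca_0\,P(s+\xi_1>0).$$

*Proof.* Condition on $\|\xi\|=a$, write $\xi=aU$, and put $c=-s/a$. Near $z-sN(z)$, the boundary is a graph over its tangent plane, with height at most a constant times the squared tangential distance. So the two events can differ only if $|s+aU_1|\le Ca^2(1-U_1^2)$. This implies
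$$|U_1-c|\le2Ca(1-|U_1|).$$
For $|c|\ge1$ and small $a$, this event has probability zero.

For $|c|<1$ it implies $|U_1-c|\le4Ca(1-|c|)$. On that interval the density of $U_1$, which is proportional to $(1-u^2)^{(d-3)/2}$, has order $(1-|c|)^{(d-3)/2}$. The probability is therefore $O(a(1-|c|)^{(d-1)/2})$. Finally,
$$P(U_1>c)\ge P(U_1>|c|)\asymp(1-|c|)^{(d-1)/2}.\qquad∎$$

## B Proof of Theorem 1

Step 0 sets up coordinates. Step 1 expresses $\mathcal E$ as the mean of a function of two independent beta variables, so that no normal approximation is needed. Steps 2–4 expand this function. Steps 5, 6 and 7 prove (i), (ii) and (iii).

***Step 0: coordinates.*** Use a partition of unity to glue $\nabla_Tm/\|\nabla_Tm\|^2$ near $\partial\mathcal S$ to $\nabla m/\|\nabla m\|^2$ elsewhere near $\mathcal S$. This gives a $C^1$ vector field $v$ with $v\cdot\nabla m=1$ near $\mathcal S$ and $v\cdot\nabla s=0$ near $\partial\mathcal S$.

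For small $\delta$, compactness shows that $\{|m|\le\delta,\ s\ge-\delta\}$ lies close to $\mathcal S$, and that its part with $|s|\le\delta$ lies close to $\partial\mathcal S$. Let $\mathcal S^+=\{m=0,\ s>-\delta\}$. The flow of $v$ then defines a $C^1$ diffeomorphism
$$\phi:\mathcal S^+\times(-\delta,\delta)\to\{|m|<\delta,\ s>-\delta\},\qquad m(\phi(x,u))=u .$$
We call $\phi(x,\cdot)$ the fiber through $x$. If $s(x)\le\delta$, then $s$ is constant on the fiber. Otherwise $s>\delta$ on the fiber.

The Jacobian $J$ satisfies $J(x,0)=1/\|\nabla m(x)\|$ and $\partial_uJ=(\operatorname{div}v)J$. So, for a bounded function $\pi_1$ and uniformly in $x\in\mathcal S$,
$$f(\phi(x,u))J(x,u)=\pi_0(x)+\pi_1(x)u+o(u).\tag{5}$$
Under A.4 the error is $O(u^2)$.

***Step 1: an exact formula.*** Let $Z=X+\sigma U$. For $q\in(0,1)$, let $R(z,q)$ be the least radius with $P(\|Z-z\|\le R)=q$, and put
$$\bar m(z,q)=\mathbb E\big(m(X)\mid\|Z-z\|\le R(z,q)\big).$$
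With $\xi=RV+\sigma U$, we have
$$a_dR^d\,\mathbb Ef(z+\xi)=q,\qquad \beta(z):=\bar m(z,q)-m(z)=\frac{\mathbb E[f(z+\xi)\{m(z+\xi)-m(z)\}]}{\mathbb Ef(z+\xi)}.\tag{6}$$
Where $f_\omega>0$, put $\widetilde m=(fm)_\omega/f_\omega$ and $\beta'=\widetilde m-m$. Then $\beta'$ is given by the same ratio with $\xi=\omega U$.

Fix $z$ and let $k<n$. Apply the continuous distribution function of $\|Z-z\|$ to the $n$ training distances. This gives independent uniform variables, whose $(k+1)$-th smallest value $Q$ has law $\mathrm{Beta}(k+1,n-k)$. Given $Q=q$, the number of ones among the $k$ nearest labels is $\mathrm{Bin}(k,\frac12+\bar m(z,q))$.

Put $j=\lfloor k/2\rfloor+1$, and let $W+\frac12\sim\mathrm{Beta}(j,k+1-j)$ be independent of $Q$. This is the law of the $j$-th smallest of $k$ uniform variables, so
$$P(\widehat g(z)=1)=P(\bar m(z,Q)>W).$$
The law of $(Q,W)$ does not depend on $z$. By Fubini's theorem,
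$$\mathcal E=\mathbb E\,\mathcal D(Q,W),\qquad \mathcal D(q,w)=\int2f_\omega|\widetilde m|\,\big|1\{\bar m(z,q)>w\}-1\{\widetilde m(z)>0\}\big|\,dz\le1.\tag{7}$$

The density of $2W$ is proportional to $(1-x^2)^{(k-1)/2}$ for odd $k$, and to $(1+x)(1-x^2)^{(k-2)/2}$ for even $k$. With $k'=k+2$ and $k'=k+1$ respectively, its second and fourth moments are $1/k'$ and $3/\{k'(k'+2)\}$. Each odd moment is zero for odd $k$, and equals the next even moment for even $k$. Thus
$$\mathbb EW=O(k^{-1}),\qquad \mathbb EW^2=\frac1{4k}+O(k^{-2}),\qquad |\mathbb EW^3|+\mathbb EW^4=O(k^{-2}).\tag{8}$$
For $\Lambda=nQ/k$, the beta moment formula and Chernoff's bound give
$$\mathbb E\Lambda^a=1+O(1/k)\ \text{ for each fixed }a>0,\qquad P(\Lambda>2)\le e^{-k/4}.\tag{9}$$

***Step 2: integration along a fiber.*** Put
$$h_q=q^{1/d}+\sigma+\omega,\qquad \theta_q=\tau q^{2/d}+\sigma^2-\omega^2,\qquad \iota=h_q+|w| .$$
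In Steps 2–4 we let $\iota\to0$, and all estimates are uniform over the fibers.

Only points with $s(z)>-\omega$ contribute to (7). By A.1, a ball of radius $Cq^{1/d}$ centered in $\mathcal X$ has $P_X$-mass at least $q$. Hence $R(z,q)\le\omega+\sigma+Cq^{1/d}$. So there is a constant $K$ such that both versions of $\xi$ satisfy $\|\xi\|<Kh_q$. We take $K>1+\sup_{\mathcal X}(a_df)^{-1/d}$.

By uniform continuity, $\beta,\beta'\to0$. The indicators in (7) can therefore differ only where $|m|<\delta$. There $\beta,\beta'=O(h_q)$, so on each fiber they can differ only for $u\in I=[-C\iota,C\iota]$.

Suppose that constants $\alpha,\alpha'=O(h_q)$ and $\pi=O(1)$ satisfy
$$|\beta-\alpha|\le e,\qquad |\beta'-\alpha'|\le e,\qquad |f_\omega J-\pi|\le e'\qquad\text{on }I .$$
Put $D=w-\alpha+\alpha'$. The set where the indicators differ agrees with the interval between $-\alpha'$ and $w-\alpha$, except within distance $e$ of its endpoints. Also $|\widetilde m|=|u+\alpha'|+O(e)$. So the fiber contributes
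$$\pi D^2+O(e|D|+e^2+e'D^2).\tag{10}$$

***Step 3: fibers with $s(x)\ge Kh_q$.*** Here $z+\xi\in\mathcal X$ always. The vector $\xi$ is centered and has covariance $\mathbb E\|\xi\|^2I_d/d$. Taylor expansion in (6) gives
$$\beta=b(x)\,\mathbb E\|\xi\|^2+o(h_q^2),\qquad \mathbb E\|\xi\|^2=\tfrac d{d+2}R^2+\sigma^2=\tau(x)q^{2/d}+\sigma^2+o(h_q^2).$$
In the same way, $\beta'=b(x)\omega^2+o(h_q^2)$. Also $f_\omega J=\pi_0(x)+o(1)$. The part of $\mathcal S$ with $s<Kh_q$ has area $O(h_q)$. By (10), these fibers contribute
$$\int_{\mathcal S}\pi_0(w-b\theta_q)^2+o(w^2+h_q^4).$$

***Step 4: fibers with $-\omega<s(x)<Kh_q$.*** Such fibers exist only if $\partial\mathcal S\ne\emptyset$. At $y\in\partial\mathcal S$, the gradient of $s$ along $\mathcal S^+$ has length $\|\nabla_Tm(y)\|/\|\nabla m(y)\|>0$. Following this gradient, we parametrize the base points by $y\in\partial\mathcal S$ and $s\in(-\omega,Kh_q)$. The area element is
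$$\big\{\|\nabla m(y)\|/\|\nabla_Tm(y)\|+O(h_q)\big\}\,ds\,d\mathrm{Vol}^{d-2}(y).$$
For $u\in I$, the point $z=\phi(x,u)$ satisfies $s(z)=s$ and $\|z-y\|=O(\iota)$.

We have $f(z+\xi)=\{f(y)+O(\iota)\}1\{z+\xi\in\mathcal X\}$. By symmetry, $\mathbb E(\xi\mid s+\xi_1>0)$ is parallel to $N(z)$. Lemma A.2 and (6) therefore give
$$\mathbb Ef(z+\xi)=f(y)P(s+\xi_1>0)\{1+O(\iota)\},$$
$$\beta=(\nabla m\cdot N)(y)\,\mathbb E(\xi_1\mid s+\xi_1>0)+O(h_q\iota).$$
Let $\varrho=\{q/(a_df(y))\}^{1/d}$. By the first of these equations and (6), the conditional mean equals $G_{\varrho',\sigma}(s)$ for some $\varrho'=\varrho\{1+O(\iota)\}$. By Lemma A.1(a), it equals $G_{\varrho,\sigma}(s)+O(h_q\iota)$.

The two equations also hold for $\xi=\omega U$ and $\beta'$, trivially so if $\omega=0$. Hence (10) applies with $e=O(h_q\iota)$, $e'=O(\iota)$ and
$$\pi=\pi_0(y)P(s+\omega U_1>0),\qquad D=w-(\nabla m\cdot N)(y)\{G_{\varrho,\sigma}(s)-G_{0,\omega}(s)\}.$$
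Integrating over $s$ and $y$, these fibers contribute
$$\mathrm{Edge}(q^{1/d},\sigma,\omega)+O(h_qw^2+h_q^2|w|+h_q\iota^3).$$
The error is $o(w^2+h_q^3)$, since $2h_q^2|w|\le h_q^{1/2}(w^2+h_q^3)$.

If $p=4$, then $D=w$ and $\mathrm{Edge}=0$. In that case (10) bounds the whole contribution by $O(h_qw^2+h_q^3\iota^2)=o(w^2+h_q^4)$. Together with Step 3, we obtain in all cases
$$\mathcal D(q,w)=\int_{\mathcal S}\pi_0(w-b\theta_q)^2+\mathrm{Edge}(q^{1/d},\sigma,\omega)+o(w^2+h_q^p).\tag{11}$$

***Step 5: proof of (i).*** All terms in (11) are bounded when $\sigma,\omega\le1$. So for each $\epsilon>0$ the error is at most
$$\epsilon(w^2+h_q^p)+C_\epsilon(w^4+h_q^8)$$
for all $q\in(0,1)$ and $|w|\le1/2$. By (8) and (9), its expectation at $(Q,W)$ is $o(1/k+h^p)$.

The same moment formulas give, uniformly on $\mathcal S$,
$$\mathbb E(W-b\theta_Q)^2=\frac1{4k}+b^2(t+\sigma^2-\omega^2)^2+O(k^{-2}+h^2/k).\tag{12}$$
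Finally, Lemma A.1(a), (9) and the Cauchy–Schwarz inequality give
$$\mathbb E\big|\mathrm{Edge}(Q^{1/d},\sigma,\omega)-\mathrm{Edge}(r,\sigma,\omega)\big|\le C\,\mathbb E\{(h+h_Q)^3|\Lambda-1|\}=O(h^3k^{-1/2}).$$
This is $o(h^3)$, and the left side vanishes if $p=4$. Part (i) follows.

***Step 6: proof of (ii).*** Let $q\le2k/n$ and $|w|\le\delta'$, for a small constant $\delta'$. For a $C^4$ function $F$, the divergence theorem gives
$$\partial_aF_a(z)=\frac ad\,\mathbb E\Delta F(z+aV)=\frac ad\{\Delta F(z)+O(a^2)\}.$$
Consequently,
$$F_\sigma-F_\omega=\frac{\sigma^2-\omega^2}{2d}\Delta F+O(h^2|\sigma^2-\omega^2|).$$
Taylor expansion also gives
$$\mathbb EF_\sigma(z+RV)-F_\sigma(z)=\frac{R^2}{2(d+2)}\Delta F(z)+O(h^2R^2).$$
Near $\mathcal S$, (6) shows that $\frac d{d+2}R^2=\tau(z)q^{2/d}\{1+O(h^2)\}$. Adding the last two displays,
$$\mathbb EF(z+\xi)-F_\omega(z)=\frac{\theta_q(z)}{2d}\Delta F(z)+O(h^2\ell).$$
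Apply this to $F=fm$ and $F=f$. Since $\Delta(fm)-m\Delta f=2dfb$, we get
$$\bar m(z,q)-\widetilde m(z)=b(z)\theta_q(z)+O(h^2\ell)=O(\ell).\tag{13}$$

We have $\widetilde m=m+O(\omega^2)$ in the $C^1$ norm near $\mathcal S$. So we may use $\tilde u=\widetilde m(\phi(x,u))$ as the coordinate on each fiber. By (5),
$$f_\omega J\,du=\{\pi_0+\pi_1\tilde u+O(\tilde u^2+h^2)\}\,d\tilde u .$$
By (13), the indicators in (7) differ only when $|\tilde u|\le|w|+C\ell$. On this range $\|z-x\|=O(|w|+h^2)$. The function $b\theta_q$ has Lipschitz constant $O(\ell)$, so there
$$\bar m=\tilde u+b(x)\theta_q(x)+O(e),\qquad e=\ell(|w|+h^2).$$
Put $D=w-b(x)\theta_q(x)$. The indicators differ on the interval between $0$ and $D$, up to a set within distance $O(e)$ of $D$. The fiber thus contributes
$$\pi_0D^2+\tfrac23\pi_1D^3+O(D^4+h^2D^2+e|D|+e^2).\tag{14}$$

By (8) and (9), the event that $\Lambda>2$ or $|W|>\delta'$ has probability $O(k^{-2})$. All quantities are bounded, so we may take the expectation of (14) at $(Q,W)$ at a cost of $O(k^{-2})$. By (12),
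$$\int_{\mathcal S}\pi_0\,\mathbb ED^2=L+O(k^{-2}+h^2L).$$
Let $\zeta=b\theta_Q$. Then $\int_{\mathcal S}\mathbb E\zeta^2=O(L)$, and $|\zeta|\le Ch^2$ when $\Lambda\le2$. Expanding $(W-\zeta)^3$ and using independence and (8),
$$\int_{\mathcal S}\big(|\mathbb ED^3|+\mathbb ED^4+h^2\mathbb ED^2\big)=O(k^{-2}+h^2L).$$
By the Cauchy–Schwarz inequality,
$$\int_{\mathcal S}\mathbb E(e|D|+e^2)=O\big(\ell L+h^2\ell\sqrt L+h^4\ell^2\big).$$
Since $\ell\le h^2$, this proves (2). Then (3) follows from $L=O(1/k+\ell^2)$.

***Step 7: proof of (iii).*** Define $g=1\{m>0\}$ on all of $\mathbb R^d$, using the extension in A.2. Write $\mathcal C=\mathcal C_1-\mathcal C_2$, where
$$\mathcal C_1=P(Y\ne g(\widetilde X))-P(Y\ne g(X)),\qquad \mathcal C_2=P(Y\ne g(\widetilde X))-P(Y\ne\widetilde g(\widetilde X)).$$
The quantity $\mathcal C_2$ is the integral in (7) with $\bar m=m$ and $w=0$. Steps 2–4 apply with $\beta=\alpha=0$ and with $\omega$ in place of $h_q$. They give
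$$\mathcal C_2=M_0\omega^4+c_d\,\omega^3\int_{\partial\mathcal S}\kappa+o(\omega^p).$$

Next,
$$\mathcal C_1=\mathbb E\int_{\mathcal X}2f|m|\,1\{g(z)\ne g(z+\omega U)\}\,dz .$$
For small $\omega$, only the fibers through $\mathcal S$ contribute, and they lie in $\mathcal X$. The function $u\mapsto m(\phi(x,u)+\omega U)$ is strictly increasing. By Taylor expansion, its zero is
$$u^*=-\omega\nabla m(x)\cdot U+\omega^2\Xi_x(U)+o(\omega^2),$$
where $\Xi_x$ is a quadratic form.

By (5), the fiber contributes $\pi_0(u^*)^2+\frac23\pi_1(u^*)^3+o(\omega^3)$. The coefficient of $\omega^3$ is odd in $U$, so it has mean zero. As $\|\nabla\Psi\|=2f\|\nabla m\|$ on $\mathcal S$, we obtain $\mathcal C_1=B_2\omega^2+o(\omega^3)$.

Under A.4, multiply $\Psi$ by a smooth cutoff that equals 1 near $\mathcal S$ and is supported in a small neighborhood of $\mathcal S$. This gives a function $\Psi^0\in C^4$. For small $\omega$,
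$$\mathcal C_1=\int_{\{m>0\}}(\Psi^0-\Psi^0_\omega)=-\int_{\{m>0\}}\Big\{\frac{\omega^2}{2d}\Delta\Psi^0+\frac{\omega^4}{8d(d+2)}\Delta^2\Psi^0\Big\}+o(\omega^4).$$
By the divergence theorem, this equals $B_2\omega^2+B_3\omega^4+o(\omega^4)$. ∎

## C Proofs of Theorems 2–4

### C.1 Theorem 2

The function $A$ is nonnegative, homogeneous of degree $p$, and continuous for $r>0$. It satisfies $A(1,0,0)>0$. For $p=3$ these facts come from Lemma A.1(b). Hence
$$A(r,\sigma,\omega)\ge cr^p-C(\sigma+\omega)^p .$$
In particular, the minimum defining $\mathcal F$ is attained, and $\mathcal F$ is positive and continuous.

By Theorem 1(i), there are $k_0$ and $c_0$ such that, for $k_0\le k\le c_0n$ and small $\sigma,\omega$,
$$\mathcal E\ge c(1/k+r^p)-C(\sigma+\omega)^p .$$
For each fixed $k<k_0$, $Q\to0$ in probability and $W$ has a positive density on $(-1/2,1/2)$. So (7) and (11) give $\liminf\mathcal E>0$ for such $k$.

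Put $\bar\varepsilon=\varepsilon_n+\sigma+\omega$. The choice $k=\lceil n\varepsilon_n^d\rceil$ gives $\mathcal E=O(\bar\varepsilon^p)$. Therefore every minimizing $k$ satisfies
$$1/k+r^p=O(\bar\varepsilon^p).\tag{15}$$
The same bound holds for the minimizers of $B_1/k+A(r,\sigma,\omega)$ over real $k>0$. By Lemma A.1(a) if $p=3$, and directly if $p=4$, rounding such a minimizer changes the value by $o(\bar\varepsilon^p)$.

On the range (15), Theorem 1(i) gives $\mathcal E=B_1/k+A+o(\bar\varepsilon^p)$. Substituting $r=u\varepsilon_n$ proves (4).

By homogeneity, as $\lambda\to\infty$,
$$\lambda^{-p}\mathcal F(0,\lambda)\to\inf_{u>0}A(u,0,1),\qquad \lambda^{-p}\mathcal F(\lambda,\lambda)\to\inf_{u>0}A(u,1,1).\tag{16}$$
For $p=3$, Lemma A.1(c) shows that the first limit is positive and the second is zero. For $p=4$, the second limit is zero because $A(u,1,1)=M_2u^4$. The first limit is $\gamma M_0$, because
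$$\mathrm{Bias}(r,0,\omega)=\gamma M_0\omega^4+M_2(r^2-M_1\omega^2/M_2)^2 .$$
When $\omega/\varepsilon_n\to\infty$, this identity and (4) give $\mathcal E^*(n,0,\omega)=(\gamma M_0+o(1))\omega^4$. They also force $r^2/\omega^2\to M_1/M_2$ at every minimizer.

Finally, (4) and (16) give $\mathcal E^*(n,0,\omega)=O(\varepsilon_n^p+\omega^p)$ in all cases. They give the matching lower bound when $p=3$, or $\gamma>0$, or $\omega=O(\varepsilon_n)$. **The two-sided order $\mathcal E^*(n,0,\omega)\asymp\varepsilon_n^p+\omega^p$ in Theorem 2 is asserted only in these cases.** In the remaining case, $\gamma=0$ and $\omega/\varepsilon_n\to\infty$, the last assertion of the theorem gives the smaller order $o(\omega^4)$. ∎

### C.2 Theorem 3

The convergence in (a) follows from (4) and the continuity of $\mathcal F$. Part (b) follows from (4) and (16).

Let $p=3$. As $\lambda\to0$, a minimizer $u_\lambda$ for $\mathcal F(\lambda,\lambda)$ stays bounded away from zero. By Lemma A.1(d) and homogeneity,
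$$A(u_\lambda,0,\lambda)<A(u_\lambda,\lambda,\lambda)$$
for small $\lambda>0$. Hence $\mathcal R(\lambda)<1$.

Let $p=4$. Then $\mathcal R(\lambda)=\Theta(\lambda^2)/\Theta(0)$, where
$$\Theta(a)=\min_{y>0}\Big\{B_1y^{-d/2}+\int_{\mathcal S}\pi_0b^2(\tau y-a)^2\Big\}.$$
The objective is jointly convex in $(y,a)$, so $\Theta$ is convex. If $y_0$ is the minimizer at $a=0$, then
$$\Theta(a)\le\Theta(0)-2M_1y_0a+M_0a^2<\Theta(0)$$
for small $a>0$. This completes (a).

If $\gamma>0$, then $\Theta(a)\ge\gamma M_0a^2\to\infty$. By convexity, $\Theta-\Theta(0)$ has exactly one positive zero and changes sign there. This proves (c).

If $\gamma=0$, then $\tau$ equals a constant $\tau_0$ on $\{x\in\mathcal S:b(x)\neq0\}$. Taking $y=a/\tau_0$ shows that $\Theta(a)\to0$ as $a\to\infty$. By convexity, $\Theta(a)<\Theta(0)$ for all $a>0$.

Now assume also A.4 and $\lambda=\infty$. Take $k=\lceil n(\omega^2/\tau_0)^{d/2}\rceil$. Then $\mathrm{Bias}=O(\omega^4/k^2)$, $L=O(1/k)$, $h=O(\omega)$ and $\ell=O(\omega^2)$. By (2),
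$$\mathcal E=O(1/k+\omega^8)=O\big((n\omega^d)^{-1}+\omega^8\big).$$
This is $o(\varepsilon_n^4)$ if $\omega=o(\varepsilon_n^{1/2})$. The denominator of $\mathcal R_n$ has order $\varepsilon_n^4$ by the first assertion of Theorem 4, which is proved independently below. This proves (d). ∎

### C.3 Theorem 4

By (15), the minimizing $k$ satisfies $1/k+h\to0$, uniformly in $\sigma\in[0,\omega]$. Whenever $1/k+h\to0$, (3) gives
$$\mathcal E=L+o(1/k+\ell^2).\tag{17}$$
For $\sigma=\omega$, we have $\ell=r^2$ and $L=B_1/k+M_2r^4$. So $\mathcal E\sim L$, and minimizing over $k$ gives $\mathcal E^*(n,\omega,\omega)\sim\mathcal F(0,0)\varepsilon_n^4$.

For general $\sigma$,
$$\mathrm{Bias}=\gamma M_2r^4+M_0\big(\sigma^2-\omega^2+M_1r^2/M_0\big)^2 .\tag{18}$$
Fix $u>0$. Take $k=\lceil n(u\varepsilon_n)^d\rceil$ and $\sigma^2=\omega^2-M_1r^2/M_0$, which is positive for large $n$. Then $\ell=O(\varepsilon_n^2)$, and (17) gives
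$$\mathcal E\sim\varepsilon_n^4\,(B_1u^{-d}+\gamma M_2u^4).$$
The infimum of the bracket over $u>0$ is $\gamma^{d/(d+4)}\mathcal F(0,0)$. This proves the upper bound, which is all that is needed when $\gamma=0$; in that case we let $u\to\infty$ slowly.

If $\gamma>0$, then (18) is a positive definite quadratic form in $(r^2,\sigma^2-\omega^2)$. Hence $L\ge c(1/k+\ell^2)$. At the minimizing $k$, and uniformly in $\sigma$, (17) and (18) give
$$\mathcal E\ge(1-o(1))\big(B_1/k+\gamma M_2r^4\big)\ge(1-o(1))\,\gamma^{d/(d+4)}\mathcal F(0,0)\,\varepsilon_n^4 .\qquad∎$$
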